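# PipeGAN: Tracking Centralized GAN Dynamics with Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Rasouli, Sun and Rajagopal showed that FedGAN, which synchronizes every $K$ steps, asymptotically tracks the ODE of centralized GAN training. We determine how much communication such tracking requires. FedGAN tracks the ODE on all instances if and only if the ODE time between synchronizations tends to zero, so its number of rounds per unit of ODE time must diverge. We give an algorithm, PipeGAN, that tracks the ODE at any constant rate above $e\delta$ rounds per unit time, where $\delta$ is the Lipschitz constant of the pooled gradient field. For learning rates $1/n$, this replaces $n/K$ rounds by about $e\delta\log n$, with the same gradient budget. If part of the field is public, as the fake-data terms of a GAN are, the threshold becomes the root of $v=\delta e^{1+\mu/v}$. Here $\delta$ refers to the private part only, and $\mu$ is the one-sided Lipschitz constant of the public part. We prove that this threshold is exact in the worst case, among all protocols that send a number of bits subexponential in the dimension $d$. PipeGAN also reaches accuracy $\varepsilon$ with $O(d\varepsilon^{-1/2})$ bits per agent and unit time, and this order is optimal.

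## 1 Introduction

FedGAN [1] trains a generative adversarial network on data held by agents with different distributions. The agents take local stochastic gradient steps, and an intermediary averages their parameters every $K$ steps. The main result of [1], its Theorem 1, states that the averaged parameters asymptotically follow the ODE of centralized training. This guarantee suits GANs because it needs no convexity, no monotonicity and no assumption that the dynamics converge.

The guarantee uses $n/K$ rounds for $n$ steps, although those steps cover only ODE time $t(n)=\sum_{k<n}a(k)$, where $a(k)$ is the learning rate. It also comes without a rate. Both the effect of reduced communication and the rate are left open in [1]. We address them for the tracking guarantee, with three results.

- **The limit of FedGAN (Theorem 1).** We characterize the synchronization schedules under which FedGAN tracks the ODE. All of them use $\omega(t)$ rounds up to ODE time $t$.
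- **A better algorithm (Theorem 2).** For every $v$ above an explicit threshold $v_*$, PipeGAN tracks the ODE with $vt+O(\log t)$ rounds. Its error bounds are dimension-free, and it can match the error order of centralized stochastic gradient updates.
- **Optimality (Theorem 3).** Even with exact gradients and unlimited local computation, a rate below $v_*$ requires exponentially many bits in $d$. The number of bits that PipeGAN sends is also optimal in order.

Section 2 discusses earlier work. Section 3 gives the algorithm (3.1), its costs (3.2) and its convergence (3.3). Section 4 states the lower bounds, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Literature Review

Three lines of work are relevant: federated stochastic approximation, time-parallel integration, and round lower bounds.

Tracking in the sense of [1] is the asymptotic pseudotrajectory property of the ODE method [2, 3]. It is extended in [4] to agent-dependent learning rates, still with a fixed synchronization interval. Growing intervals are analyzed in [5] for strongly convex losses and in [6] for linear problems. In [5] the ODE times between synchronizations are square summable, which forces $\Omega(t^2)$ rounds. The sufficiency part of our Theorem 1 is a routine extension of these ideas. Finite-time results for federated root finding and variational inequalities, such as [7, 8], concern reaching a solution under structural assumptions. They do not concern following a general flow.

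PipeGAN is a Picard iteration, or a waveform relaxation [9] when part of the field is public. Its ingredients have precedents. Refining the mesh during the iteration appears in [10], pipelining in [11], and sliding windows in [12]. The closest method is the diagonal Picard scheme of Zhou and Sugiyama [13] for parallel sampling, whose round count is additive in the number of time slices and the depth. Exponentially weighted norms go back to Bielecki, and the constant $e$ is visible in the classical Picard estimate $(\delta T)^R/R!$. Our analysis reaches the threshold with fresh gradient noise and quantized messages, uniformly over an infinite horizon, without contractivity, and with an optimal number of bits.

Chains that alternate between two agents give round lower bounds in distributed optimization [14], and hidden chains give them in parallel query models [15]. We reduce from pointer chasing [16], and Lemma 3 is the standard information argument for that problem (see [17]). The bound on bits is a metric entropy argument in the manner of Kolmogorov and Tikhomirov. The new step is an embedding of pointer chasing into a bounded game field that loses nothing in the constant and tolerates a fixed error per unit time. To our knowledge, the exact round threshold for tracking was not known.

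## 3 PipeGAN Algorithm

### 3.1 Model and Algorithm

There are $B$ agents with weights $p_i\ge0$ summing to one. Let $z=(w,\theta)\in\mathbb R^d$ collect the discriminator and generator parameters, with a common initial value $z_0$. Agent $i$ has the gradient field $q^i=(g^i,h^i)$. Centralized training with equal time scales corresponds to

$$\dot z=q(z),\qquad q=\sum_i p_iq^i. \tag{1}$$

We write $\Phi$ for the flow of (1), $|\cdot|$ for the Euclidean norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. A path $\bar z$ *tracks* (1) if

$$\lim_{s\to\infty}\ \sup_{|\tau|\le T}|\bar z(s+\tau)-\Phi_\tau(\bar z(s))|=0\quad\text{for every }T>0. \tag{2}$$

This is the conclusion of Theorem 1 of [1]. For a continuous path $z$ on $[0,T]$ with $z(0)=z_0$, put

$$\operatorname{err}(s)=\sup_{s\le t\le\min(s+1,T)}|z(t)-\Phi_{t-s}(z(s))|.$$

We call $z$ an *$\varepsilon$-orbit* if $\operatorname{err}(s)\le\varepsilon$ for all $s$.

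Split $q^i=u+f^i$, where the *public* field $u$ is known to everyone, and let $f=\sum_ip_if^i$. Agent $i$ can draw stochastic estimates $\tilde f^i(z)$ of $f^i(z)$. The choice $u=0$ is always allowed and gives the setting of [1]. In a standard GAN, $u$ can contain every term that involves only generated samples. Then $f$ is just the real-data term of the discriminator gradient.

The algorithm takes a rate $v>0$, integer depths $0\le J_0\le J_1\le\cdots$, and radii $0<\rho_0\le\rho_1\le\cdots\le\infty$. With $\mu\ge0$ as in (A1) below, set

$$\Delta=1/v,\qquad \gamma=1+\mu/v,\qquad M_j=\lceil e^{\gamma j/2}\rceil,\qquad r_m=m+J_m.$$

Time is divided into cells $I_m=[m\Delta,(m+1)\Delta)$. Cell $m$ is *active* in round $r$ if $m\le r\le r_m$, and its *level* is then $r-m$. Let $\Pi_m$ be the projection onto the ball of radius $\rho_m$ about the origin.

**Algorithm 1 (PipeGAN).** Start with the signal $V^0\equiv0$ on $[0,\infty)$. For $r=0,1,\dots$:

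1. Each agent computes the draft path $x^r$ given by $\dot x^r=u(x^r)+V^r$ and $x^r(0)=z_0$.
2. For each active cell $m$, with $M=M_{r-m}$ and $s_l=m\Delta+l\Delta/M^4$, agent $i$ uses fresh samples to form
$$S^i_k=\frac{\Delta}{M^4}\sum_{0\le l<kM^3}\tilde f^i(\Pi_mx^r(s_l)),\qquad k=0,\dots,M.$$
It rounds these vectors to the nearest points of $(M^2\sqrt d)^{-1}\mathbb Z^d$ and sends them. All active cells share one message.
3. The intermediary averages with weights $p_i$, rounds to the same lattice, and broadcasts the results $\hat S_k$.
4. On the $k$-th of $M$ equal subintervals of each active cell, $V^{r+1}=(M/\Delta)(\hat S_k-\hat S_{k-1})$. On inactive cells, $V^{r+1}=V^r$.

The output is $\bar z=\lim_r x^r$. Each round opens one new cell at low accuracy and recomputes the older active cells at higher accuracy.

**Remark 1.** For $u=0$, step 1 is a cumulative sum. For $u\ne0$, we treat it as an exact local computation. It uses neither real data nor communication, and we do not count it among the stochastic gradients.

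### 3.2 Communication and Computation Complexity

After round $r_m$, no cell up to $m$ is active again. The output is therefore final on $[0,(m+1)\Delta]$ after $m+J_m+1$ rounds.

A cell that has passed through levels $0,\dots,J$ has used $\sum_{j\le J}M_j^4\le19e^{2\gamma J}$ gradients per agent, since $\gamma\ge1$. After round $r_m$, cell $m+l$ has reached level at most $J_m-l$. Summing over cells, each agent has by then used at most

$$22\sum_{k\le m}e^{2\gamma J_k}\quad\text{stochastic gradients.} \tag{3}$$

A sequence of lattice points starting at $0$ is transmitted through its term $k=1$ and its second differences. Each integer coordinate $y$ is written with a sign bit and the Elias gamma code of $|y|+1$. This is a prefix-free code of length at most $2+2\log_2(1+|y|)$. Lemma 1 bounds the resulting traffic.

### 3.3 Convergence Analysis

We use the following assumptions.

- **(A1)** The fields $u$ and $f^i$ are $L$-Lipschitz. The field $f$ is $\delta$-Lipschitz with $\delta>0$, and $\langle u(x)-u(y),x-y\rangle\le\mu|x-y|^2$ with $\mu\ge0$.
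- **(A2)** The learning rates are positive, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
- **(A3)** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

Assumption (A3) is the usual per-agent, second-moment form of the noise conditions in [1]. We do not use the bound on gradient divergence assumed there. Boundedness of the iterates, also assumed there, appears as an event in our statements.

We first treat FedGAN itself. Let it synchronize at deterministic steps $0=n_0<n_1<\cdots$, and put $H_r=t(n_{r+1})-t(n_r)$. Its path $\bar z$ linearly interpolates the weighted average of the local iterates at the times $t(n)$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) If $H_r\to0$, then FedGAN tracks (1) almost surely on the event that its synchronized iterates are bounded.*

*(b) There is a noiseless two-agent instance with quadratic losses and bounded iterates on which FedGAN fails to track (1) whenever $H_r\not\to0$. If $H_r\to H\in(0,1/2)$, then $\limsup_s\operatorname{err}(s)\ge H/200$ on this instance.*

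With evenly spaced rounds, FedGAN thus needs $\Omega(1/\varepsilon)$ rounds per unit time for accuracy $\varepsilon$.

For PipeGAN, let $v_*=v_*(\mu,\delta)$ be the unique positive solution of

$$v=\delta e^{1+\mu/v}. \tag{4}$$

Then $v_*=e\delta$ for $\mu=0$, and $v_*\sim\mu/\log(\mu/\delta)$ as $\delta/\mu\to0$.

Fix $v>v_*$. In this section and Appendix A, $C$ denotes constants that depend only on $L,\mu,\delta,\sigma,v$. For finite radii, put $G_m=1+|u(0)|+\max_i|f^i(0)|+L\rho_m$. In the *bounded case*, where $|u|\le1$ and $|f^i|\le1$ everywhere, we may instead take $\rho_m=\infty$ and $G_m=1$.

The first lemma controls one update of one cell.

**Lemma 1.** *Assume (A1) and (A3). For all $r$ and $m$, $\|\sup_{I_m}|V^r|\|\le CG_m$. If cell $m$ is active in round $r$, and $\xi^r(t)=V^{r+1}(t)-f(\Pi_mx^r(t))$ on $I_m$, then*

$$\Big\|\sup_{t\in I_m}\Big|\int_{m\Delta}^t\xi^r\Big|\Big\|\le CG_me^{-\gamma(r-m)}.$$

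*This update costs each agent at most $CdM_{r-m}\log(2G_m)$ expected bits, sent and received.*

Summing as in (3), the expected traffic per agent through round $r_m$ is at most

$$Cd\log(2G_{r_m})\sum_{k\le m}e^{\gamma J_k/2}\quad\text{bits.} \tag{5}$$

The second lemma shows that the errors of the coarse levels do not survive in the output.

**Lemma 2.** *Assume (A1) and (A3). The defect*

$$\mathcal D_m=\sup_{t\in I_m}\Big|\bar z(t)-\bar z(m\Delta)-\int_{m\Delta}^t\big[u(\bar z)+f(\Pi_m\bar z)\big]\Big|$$

*satisfies $\|\mathcal D_m\|\le CG_{r_m}e^{-\gamma J_m}$.*

In the next theorem, gradients and expected bits are counted per agent.

**Theorem 2.** *Assume (A1) and (A3), and let $v>v_*$. Each of the following holds for a suitable choice of depths and radii.*

*(a) Let $a(\cdot)$ satisfy (A2). PipeGAN tracks (1) almost surely on the event that $\bar z$ is bounded. For $t\in\Delta\mathbb N$, let $n$ be the number of FedGAN steps needed to reach time $t$. As $t\to\infty$, the output on $[0,t]$ costs*

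$$vt+O(\log t)\ \text{rounds},\qquad n+O(1)\ \text{gradients},\qquad O(d\,t^{3/4}n^{1/4}\log t)\ \text{bits}$$

*at most.*

*(b) In the bounded case, let $T\ge1$ and $0<\varepsilon\le1/2$. PipeGAN achieves $\|\operatorname{err}(s)\|\le\varepsilon$ for all $s\le T$ with at most*

$$vT+C\log(1/\varepsilon)\ \text{rounds},\qquad CT\varepsilon^{-2}\ \text{gradients},\qquad CdT\varepsilon^{-1/2}\ \text{bits}.$$

*If $\sigma=0$, the output is an $\varepsilon$-orbit. For any $\sigma$, an $\varepsilon$-orbit is obtained with probability at least $2/3$ in $vT+C\log(T/\varepsilon)$ rounds.*

*(c) In the bounded case, let $a(n)=(n+1)^{-\nu}$ with $1/2<\nu\le1$. PipeGAN achieves $\|\operatorname{err}(t(n))\|=O(n^{-\nu/2})$. Reaching time $t(n)$ costs $vt(n)+O(\log n)$ rounds, $O(n)$ gradients and $O(dn^{1-3\nu/4})$ bits. The constants do not depend on $d$ or $B$.*

By Cauchy–Schwarz, $t=O(\sqrt n)$. The traffic in (a) is therefore $o(dn)$ bits, whereas FedGAN with fixed $K$ sends $\Theta(dn)$ real numbers. The order $n^{-\nu/2}$ in (c) is the one that centralized updates already have for a constant field with i.i.d. noise.

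The limit set of a bounded path satisfying (2) is internally chain transitive [3, Theorem 5.7]. This gives the counterpart of the corollary in [1].

**Corollary 1.** *In Theorem 2(a), almost surely on the event that $\bar z$ is bounded, the limit set of $\bar z$ is internally chain transitive for (1).*

## 4 Lower Bounds

In each round of a *protocol*, the agents simultaneously send binary strings to the intermediary, which then replies. Given the earlier messages and the random seed, an agent's possible messages form a prefix-free set. Each agent knows its own field exactly, and computation and shared randomness are free. At the end, the intermediary outputs a path.

Let $\mathcal C_d$ be the class of instances on $\mathbb R^d$ with two equally weighted agents that are in the bounded case and satisfy (A1) with $L=\mu+2\delta$. A protocol *solves* $(T,\varepsilon)$ if, on every instance in $\mathcal C_d$, it outputs an $\varepsilon$-orbit on $[0,T]$ with probability at least $2/3$.

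**Theorem 3.** *Fix $\mu\ge0$ and $\delta>0$.*

*(a) For every $0<v<v_*$ there are $\varepsilon_0,c,C>0$, depending only on $\mu,\delta,v$, with the following property. Let $T\ge C$ and $d\ge CT\log T$. Every protocol that solves $(T,\varepsilon_0)$ in at most $vT$ rounds sends at least $e^{cd/T}$ expected bits on some instance.*

*(b) There are $\varepsilon_1,c,d_0>0$, depending only on $\delta$, with the following property. Let $\varepsilon\le\varepsilon_1$, $T\ge1$ and $d\ge d_0$. Every protocol that solves $(T,\varepsilon)$, in any number of rounds, sends at least $cdT\varepsilon^{-1/2}$ expected bits on some instance.*

*The hard instances are two-player games: each $g^i$ is a gradient in $w$, and each $h^i$ is a gradient in $\theta$. They have $u=0$ when $\mu=0$.*

Some limit on bits is needed in (a), since the agents could otherwise send fine tables of their fields in one round. Let $R(T,\varepsilon)$ be the least number of rounds in which $(T,\varepsilon)$ can be solved for all $d$ with polynomially many expected bits in $d$. Theorems 2(b) and 3(a) give the exact rate.

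**Corollary 2.**

$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{R(T,\varepsilon)}T=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{R(T,\varepsilon)}T=v_*(\mu,\delta).$$

**Remark 2.** These are worst-case bounds for Lipschitz games. The hard games are not zero-sum, and we do not claim that they arise from a particular network architecture. In (a), the generator gradient depends on the agent. If all agents must share one generator gradient, then (a) still holds for every $v<v_*/2$, as shown in Appendix B.

## 5 Conclusions and Future Directions

In the worst case, tracking centralized training takes $v_*$ rounds and $\Theta(d\varepsilon^{-1/2})$ bits per unit of ODE time. PipeGAN approaches the first bound and attains the second at the same time. Periodic averaging cannot guarantee tracking at any bounded rate of rounds.

We have not treated two time-scale updates or partial participation, and we have run no experiments. The exact constant for zero-sum games with a shared generator gradient remains open. It would also be useful to replace the global constants $\mu$ and $\delta$ by quantities measured along the trajectory.

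## 6 Broader Impact

Fewer rounds and bits may make joint training feasible on limited networks. PipeGAN transmits sums of gradients, which can leak information about the data, and we prove no privacy guarantee.

## Appendix A: Proofs for Section 3.3

The fields $q^i$ and $q$ are $2L$-Lipschitz. For any continuous path $z$, Gronwall's inequality gives

$$\sup_{|\tau|\le T}|z(s+\tau)-\Phi_\tau(z(s))|\le e^{2LT}\sup_{|\tau|\le T}\Big|z(s+\tau)-z(s)-\int_s^{s+\tau}q(z)\Big|. \tag{6}$$

The same holds with both suprema restricted to $\tau\ge0$.

**Proof of Theorem 1.** (a) Let $\zeta^i_n$ be the gradient noise of agent $i$ at step $n$. By (A2) and (A3), the martingale $\sum_na(n)\zeta_n^i$ converges almost surely. Hence

$$\omega_r=\max_i\sup_{l\ge k\ge n_r}\Big|\sum_{n=k}^{l-1}a(n)\zeta^i_n\Big|\to0.$$

Let $z_{n_r}$ denote the synchronized iterates. On the stated event, $G=\sup_{i,r}|q^i(z_{n_r})|$ is finite. By the discrete Gronwall inequality, every local iterate between steps $n_r$ and $n_{r+1}$ lies within $\beta_r=(GH_r+\omega_r)e^{2LH_r}$ of $z_{n_r}$. By convexity, so does $\bar z$ on the corresponding time interval.

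On that interval, $\dot{\bar z}-q(\bar z)$ is therefore the averaged noise plus a term of norm at most $4L\beta_r$. The integral of the averaged noise over any interval after $t(n_r)$ has norm at most $\omega_r$. Since $\beta_r\to0$ and $\omega_r\to0$, inequality (6) gives (2).

(b) Take a scalar parameter and equal weights, with $q^1(z)=1-3z$ and $q^2(z)=-1-z$. Then $q(z)=-2z$. Once $a(n)\le1/3$, each local step is a convex combination of the current point with $1/3$ or $-1$, so the iterates are bounded.

By (A2), for $c\in\{1,3\}$ the product of the factors $1-ca(n)$ over round $r$ is $e^{-cH_r}+o(1)$. Thus

$$z_{n_{r+1}}=\tfrac12(e^{-H_r}+e^{-3H_r})z_{n_r}-b(H_r)+o(1),\qquad b(H)=\tfrac12\int_0^H(e^{-s}-e^{-3s})\,ds.$$

A bounded path that tracks $\dot z=-2z$ tends to zero. Tracking therefore forces $b(H_r)\to0$, and hence $H_r\to0$.

Suppose $H_r\to H\in(0,1/2)$. Then $z_{n_r}\to z_H=-b(H)/(1-\frac12(e^{-H}+e^{-3H}))$. We have $b(H)\ge e^{-3}H^2/2$, and the denominator is at most $2H$, so $|z_H|\ge e^{-3}H/4$. Choose an integer $k$ with $kH\in[1/2,1)$. The deviation from the flow over $k$ rounds tends to $|z_H|(1-e^{-2kH})\ge H/200$. ∎

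**Proof of Lemma 1.** Fix an active cell $m$ and write $M=M_{r-m}$. The function $\varphi^i(t)=f^i(\Pi_mx^r(t))$ is determined before round $r$, and $|\varphi^i|\le G_m$. Write $S^i_k=P^i_k+Y^i_k$, where $P^i_k$ is the same sum with $\varphi^i(s_l)$ in place of the samples. By (A3), $Y^i$ is a martingale with $\|Y^i_k-Y^i_{k-1}\|\le\sigma\Delta M^{-5/2}$. Doob's inequality gives

$$\big\|\max_k|Y^i_k|\big\|\le2\sigma\Delta M^{-2}. \tag{7}$$

Each rounding moves a vector by at most $M^{-2}/2$, so

$$\Big|\hat S_k-\sum_ip_iS^i_k\Big|\le M^{-2}. \tag{8}$$

*Size of the signal.* Since $|P^i_k-P^i_{k-1}|\le G_m\Delta/M$, (7) and (8) give $\|\sup_{I_m}|V^{r+1}|\|\le CG_m$. On any cell, the signal is either zero or the result of such an update. This proves the first claim.

*Accuracy.* The local Lipschitz constant of $\Pi_m$ at $x$ is at most $\min(1,\rho_m/|x|)$, and $\min(1,\rho_m/|x|)\,|u(x)|\le G_m$. Hence $\Pi_mx^r$ has speed at most $G_m+\sup_{I_m}|V^r|$ on $I_m$. Every $\varphi^i$ is therefore $Z$-Lipschitz on $I_m$, for a random variable $Z$ with $\|Z\|\le CG_m$.

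The Riemann sum $P^i_k$ differs from $\int_{m\Delta}^{m\Delta+k\Delta/M}\varphi^i$ by at most $Z\Delta^2M^{-4}$. The function $t\mapsto\int_{m\Delta}^t\varphi^i$ differs from its linear interpolant at these $M+1$ nodes by at most $Z\Delta^2M^{-2}$. Moreover, $\int_{m\Delta}^tV^{r+1}$ is the linear interpolant of the $\hat S_k$. Averaging over $i$ and using (7) and (8) bounds the quantity in the second claim by $CG_mM^{-2}\le CG_me^{-\gamma(r-m)}$.

*Bits.* Pairing the terms of consecutive blocks gives $|P^i_{k+1}-2P^i_k+P^i_{k-1}|\le Z\Delta^2M^{-2}$. In lattice units, each transmitted second difference $y\in\mathbb Z^d$ thus satisfies $\|y\|\le CG_m\sqrt d$. The term $k=1$ satisfies $\|y\|\le CG_mM\sqrt d$. By (8), the same bounds hold for the broadcast.

By Jensen's inequality, the expected code length of $y$ is at most $2d+2d\log_2(1+\|y\|/\sqrt d)$. Summing over the $M$ transmitted vectors proves the last claim. ∎

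**Proof of Lemma 2.** Let $\lambda=\mu+v$, so that $\lambda\Delta=\gamma$. Define

$$D^r=x^{r+1}-x^r,\qquad W_r=\sup_{0\le t\le(r+1)\Delta}e^{\gamma r-\lambda t}\|D^r(t)\|,\qquad W_{-1}=0.$$

On $[0,(r+1)\Delta)$ we decompose $V^{r+1}-V^r=b+c$ as follows.

- On inactive cells, $b=c=0$.
- On cell $r$, where $V^r=0$, we take $b=0$ and $c=V^{r+1}$.
- Any other active cell $m$ was also active in round $r-1$. There we take $b=f(\Pi_mx^r)-f(\Pi_mx^{r-1})$ and $c=\xi^r-\xi^{r-1}$.

The function $b$ vanishes after time $r\Delta$, and $f\circ\Pi_m$ is $\delta$-Lipschitz. Hence

$$\|b(t)\|\le\delta e^\gamma W_{r-1}e^{\lambda t-\gamma r}. \tag{9}$$

Put $E(t)=\int_0^tc$. For $t\in I_m$ with $m\le r$, Lemma 1 gives

$$\|E(t)\|\le CG_r\sum_{k\le m}e^{-\gamma(r-k)}\le CG_re^{\lambda t-\gamma r}. \tag{10}$$

The function $y=D^r-E$ starts at zero and satisfies

$$\dot y=[u(x^r+y)-u(x^r)]+[u(x^r+y+E)-u(x^r+y)]+b.$$

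By (A1), $\langle y,\dot y\rangle\le\mu|y|^2+|y|(L|E|+|b|)$ almost everywhere. Therefore

$$|D^r(t)|\le|E(t)|+\int_0^te^{\mu(t-s)}\big(L|E(s)|+|b(s)|\big)\,ds.$$

Apply Minkowski's inequality, then (9), (10) and $\int_0^te^{\mu(t-s)+\lambda s}ds\le e^{\lambda t}/v$. This yields

$$W_r\le\frac{\delta e^{1+\mu/v}}{v}\,W_{r-1}+CG_r.$$

The coefficient is less than one because $v>v_*$. Since $G_r$ is nondecreasing, $W_r\le CG_r$.

Finally, take $r=r_m$. On $I_m$ we have $\bar z=x^{r+1}$, so

$$\mathcal D_m\le\sup_{t\in I_m}\Big|\int_{m\Delta}^t\xi^r\Big|+\delta\int_{I_m}|D^r|.$$

By Lemma 1 and the bound on $W_r$, both terms have $\|\cdot\|$ at most $CG_re^{-\gamma(r-m)}$. ∎

**Proof of Theorem 2.** (a) Let $N_m=\max(1,\#\{n:t(n)\in I_m\})$. For large $m$, the learning rates with $t(n)\in I_m$ sum to at least $\Delta/2$. By Cauchy–Schwarz,

$$\Delta^2/4\le N_m\sum_{t(n)\in I_m}a(n)^2,$$

so $\sum_m1/N_m<\infty$. In particular, $(N_m)$ has a nondecreasing rearrangement $(N_m^*)$. It satisfies $\sum_m1/N^*_m<\infty$ and $\sum_{k\le m}N^*_k\le\sum_{k\le m}N_k$.

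Let $J_m$ be the largest integer $J\ge0$ with $22e^{2\gamma J}\le\min(N_m^*,(m+1)^2)$, or zero if there is none. Then $J_m$ is nondecreasing, $J_m=O(\log m)$, and $\sum_me^{-2\gamma J_m}<\infty$. Since $r_m$ is strictly increasing, we can choose finite radii tending to infinity slowly enough that

$$\sum_m(1+\rho_{r_m})^2e^{-2\gamma J_m}<\infty. \tag{11}$$

Lemma 2 gives $\sum_m\mathbb E\mathcal D_m^2<\infty$, so $\mathcal D_m\to0$ almost surely. If $\bar z$ is bounded, then $\Pi_m\bar z=\bar z$ for all large $m$. A window of fixed length meets a bounded number of cells, so (6) gives (2).

For $t=(m+1)\Delta$, the number of rounds is $m+1+J_m=vt+O(\log t)$. By (3), the number of gradients is at most $\sum_{k\le m}N_k+O(1)=n+O(1)$. By (11), $G_{r_m}=O(e^{\gamma J_m})=O(m)$. Hölder's inequality gives

$$\sum_{k\le m}e^{\gamma J_k/2}\le(m+1)^{3/4}\Big(\sum_{k\le m}e^{2\gamma J_k}\Big)^{1/4},$$

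and the bound on bits follows from (5).

(b) Take infinite radii and the constant depth $J=\lceil\gamma^{-1}\log(C'/\varepsilon)\rceil$. For a large enough constant $C'$, Lemma 2 and (6) give $\|\operatorname{err}(s)\|\le\varepsilon$. The costs follow from Section 3.2 and (5). For $\sigma=0$ the algorithm is deterministic, so its output is an $\varepsilon$-orbit.

For general $\sigma$, (6) gives

$$\mathbb E\sup_s\operatorname{err}(s)^2\le C\sum_{m\le vT}\mathbb E\mathcal D_m^2\le CTe^{-2\gamma J}.$$

Take $J=\lceil\gamma^{-1}\log(C'\sqrt T/\varepsilon)\rceil$ and apply Markov's inequality.

(c) Take infinite radii. Choose nondecreasing depths with $e^{2\gamma J_m}\asymp(m+1)^{\nu/(1-\nu)}$ if $\nu<1$, and $e^{2\gamma J_m}\asymp e^{m\Delta}$ if $\nu=1$. In both cases $e^{2\gamma J_m}\asymp n^\nu$ when $t(n)\in I_m$. Lemma 2 and (6) give the error bound. Also $J_m=O(\log n)$, and the sums in (3) and (5) are $O(n)$ and $O(n^{1-3\nu/4})$. ∎

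## Appendix B: Proofs for Section 4

We use two standard facts. The first is Kirszbraun's theorem: a $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space.

The second is that, for $0<\eta\le1/2$, the space $\mathbb R^m$ contains $N=\lfloor e^{\eta^2m/4}\rfloor$ unit vectors with

$$|\langle c_x,c_{x'}\rangle|\le\eta,\quad\text{and hence}\quad|c_x-c_{x'}|\ge1,\qquad x\ne x'. \tag{12}$$

This follows from Hoeffding's inequality and a union bound for random sign vectors.

**Lemma 3.** *Let $\pi_1,\dots,\pi_k:[N]\to[N]$ be independent uniformly random tables, held alternately by two agents. Put $x_0=1$ and $x_j=\pi_j(x_{j-1})$. A protocol with at most $k-1$ rounds and $b$ expected bits outputs $x_k$ with probability at most*

$$\frac1N+k\sqrt{\frac{b+k\log N}{2N}}.$$

**Proof.** We may reveal every message to both agents. Let $U_j$ consist of the random seed, the messages of the first $j$ rounds, and $x_1,\dots,x_j$. Let $e_j$ be the expected total variation distance between the law of $x_{j+1}$ given $U_j$ and the uniform law. Then $e_0=0$.

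For $j\ge1$, let $U'$ consist of $U_{j-1}$ and the round-$j$ message of the owner of $\pi_{j+1}$. Fixing the value of $U_{j-1}$, $U'$ or $U_j$ imposes separate conditions on the two agents' inputs, so these inputs stay conditionally independent. This has two consequences. The law of $x_j$ given $U'$ equals its law given $U_{j-1}$. The law of $\pi_{j+1}$ given $U_j$ equals its law given $U'$.

Let $\psi(U',x)\in[0,1]$ be the distance from uniform of $\pi_{j+1}(x)$ given $U'$. Then

$$e_j=\mathbb E\psi(U',x_j)\le e_{j-1}+\frac1N\sum_x\mathbb E\psi(U',x)\le e_{j-1}+\sqrt{\frac{I(\pi_{j+1};U')}{2N}}.$$

The last step uses the inequalities of Pinsker and Jensen and the independence of the table entries. The mutual information is at most the entropy of $U'$ given the seed. As messages are prefix-free, this is at most $b+k\log N$.

The output is a function of $U_{k-1}$, so it is correct with probability at most $1/N+e_{k-1}$. ∎

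**Proof of Theorem 3(a).** We build a flow that passes a pointer along a chain of layers, at more than $v$ layers per unit time. It works in phases, and each phase begins by removing the error in the current pointer. All constants below depend only on $\mu,\delta,v$.

*Step 1: parameters.* Fix $v'\in(v,v_*)$. By (4), we can choose $\eta\in(0,1/8)$ such that $\alpha=1-4\eta$ satisfies $\alpha^2\delta e^{1+\alpha\mu/v'}>v'$. For an integer $k_0$, put $T_0=k_0/v'$. Define $s_0\equiv1$ and

$$\dot s_j=\alpha\mu s_j+\alpha^2\delta s_{j-1},\qquad s_j(0)=0,\qquad 1\le j\le k_0.$$

Then

$$A:=s_{k_0}(T_0)=\int_0^{T_0}\frac{(\alpha^2\delta)^{k_0}t^{k_0-1}e^{\alpha\mu t}}{(k_0-1)!}\,dt.$$

Restricting the integral to $[T_0-1,T_0]$ and using Stirling's formula gives

$$\liminf_{k_0\to\infty}A^{1/k_0}\ge\alpha^2\delta e^{1+\alpha\mu/v'}/v'>1.$$

Fix $k_0$ so large that $A\ge4$, $T_0\ge1$ and $k_0/(T_0+2)>v$. Set

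$$\rho=2+2\max_{t\le T_0}|(s_1(t),\dots,s_{k_0}(t))|,\qquad\Omega=\frac{\rho+1}{\eta},\qquad\beta=\tfrac12e^{-(\mu+\delta)T_0}.$$

Let $P=\lfloor T/(T_0+2)\rfloor$ and $k=Pk_0$. For large $T$ we have $vT<k\le v'T$.

*Step 2: links.* The state consists of two scalar clocks $\tau_1,\tau_2$ and layers $y_0,\dots,y_k\in\mathbb R^m$, where $m=\lfloor(d-2)/(k+1)\rfloor$. Any remaining coordinates are unused. Take vectors $c_x$ as in (12) and tables $\pi_\ell$ as in Lemma 3. Initially $y_0=Ac_1$, and all other coordinates are zero.

For each $\ell\ge1$, fix a $1$-Lipschitz map $\Lambda_\ell:\mathbb R^m\to\mathbb R^m$ that depends only on $\pi_\ell$, as follows.

- If $k_0$ divides $\ell-1$, require $|\Lambda_\ell|\le1$ and $\Lambda_\ell(y)=\alpha c_{\pi_\ell(x)}$ whenever $|y-Ac_x|\le1$. These balls are at distance at least $2$ from each other. We can therefore extend by Kirszbraun's theorem and then project onto the unit ball.
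- Otherwise, require $\Lambda_\ell(sc_x)=\alpha sc_{\pi_\ell(x)}$ for all $s\ge0$. Points $sc_x$ and $s'c_{x'}$ on different rays have squared distance at least $(1-\eta)(s^2+s'^2)$. Their images have squared distance at most $\alpha^2(1+\eta)(s^2+s'^2)$, which is no larger. So Kirszbraun's theorem applies again.

*Step 3: fields.* For a set $\mathcal S$ of layers, let $Q_{\mathcal S}y$ be defined in two steps. First set the layers outside $\mathcal S$ to zero. Then project the odd-layer part and the even-layer part separately onto balls of radius $\rho$.

For phase $p\in\{0,\dots,P-1\}$, let $\mathcal A_p=\{pk_0+1,\dots,(p+1)k_0\}$, and let $\mathcal B_p$ be the set of later layers. Let $\Gamma_p(y)$ have block $\Lambda_\ell((Q_{\mathcal A_p-1}y)_{\ell-1})$ for $\ell\in\mathcal A_p$, and zero blocks elsewhere. Define

$$F_p(y)=\alpha\mu\,Q_{\mathcal A_p}y+\alpha\delta\,\Gamma_p(y)-\eta\delta\,Q_{\mathcal B_p}y. \tag{13}$$

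If $s=\tau/\Omega-p(T_0+1)$ lies in $[0,T_0+1]$, put $F(\tau,y)=\min(s,1,T_0+1-s)F_p(y)$. Outside all phases, put $F=0$. The pooled dynamics are

$$\dot\tau_1=\Omega+\eta\delta\sin(\tau_2-\tau_1),\qquad\dot y_{\rm odd}=F(\tau_2,y)_{\rm odd},$$

$$\dot\tau_2=\Omega+\eta\delta\sin(\tau_1-\tau_2),\qquad\dot y_{\rm even}=F(\tau_1,y)_{\rm even}.$$

The public field $u$ is the contribution of the first term of (13), and $f$ is the rest. The field $f^i$ is obtained from $f$ by doubling the links whose tables agent $i$ holds and deleting the other links. Thus $f=(f^1+f^2)/2$, and each agent's field depends only on its own tables.

We check (A1). Distinct links read distinct layers, and odd and even links read opposite parities. For fixed clocks, $f$ is therefore $(\alpha+\eta)\delta$-Lipschitz in $y$. The sine terms add at most $2\eta\delta$. The dependence of $F$ on the clocks adds at most $\delta(\rho+1)/\Omega=\eta\delta$. So $f$ is $\delta$-Lipschitz. In the same way,

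$$\operatorname{Lip}(f^i)\le(2\alpha+5\eta)\delta\le2\delta,\qquad\operatorname{Lip}(u)\le(\alpha+\eta)\mu\le\mu.$$

All these fields are bounded by a constant $G$. Rescaling space by $1/G$ puts the instance in $\mathcal C_d$ and changes the accuracy only by the factor $G$. We may therefore work with the unscaled instance.

Set $w=(\tau_1,y_{\rm odd})$ and $\theta=(\tau_2,y_{\rm even})$. For fixed $\theta$, the $\tau_1$-component of $q^i$ depends only on $\tau_1$. The $y_{\rm odd}$-component is a constant plus multiples of projections onto balls, and such projections are gradients of Huber functions. Hence $g^i$ is a gradient in $w$. By symmetry, $h^i$ is a gradient in $\theta$.

*Step 4: one phase of an $\varepsilon$-orbit.* Under the flow, $D=\tau_1-\tau_2$ obeys $\dot D=-2\eta\delta\sin D$. Along an $\varepsilon$-orbit, we thus have $|D(s+t)|\le e^{-\eta\delta t}|D(s)|+2\varepsilon$ whenever $0\le t\le1$ and $|D(s)|\le1$. For small $\varepsilon$, induction gives $|D|\le C\varepsilon$ on $[0,T]$.

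Replace $\tau_2$ by $\tau_1$ in the path. The new path lies in the invariant subspace where both clocks agree and have speed $\Omega$. By chaining unit windows and using Gronwall's inequality, it deviates from the flow by at most $C_1\varepsilon$ on every window of length at most $T_0+2$.

Let $t_p$ be the first time at which $\tau_1=p\Omega(T_0+1)$. If $C_1\varepsilon\le\Omega$, induction shows that $t_p\le p(T_0+2)\le T$ for $p\le P$, and that

$$|t_{p+1}-t_p-(T_0+1)|\le C_1\varepsilon/\Omega.$$

The factor $\min(s,1,T_0+1-s)$ has integral $T_0$. The exact flow across phase $p$ therefore acts on $y$ as the time-$T_0$ map $\Psi_p$ of $F_p$. Since the field is bounded,

$$|y(t_{p+1})-\Psi_p(y(t_p))|\le C_2\varepsilon. \tag{14}$$

Fix $\varepsilon$ small enough for the above and such that $C_2\varepsilon\le(1-e^{-\eta\delta T_0})\beta$. In particular, $C_2\varepsilon\le1/2$.

*Step 5: decoding.* We claim that for all $p\le P$,

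$$|y_{pk_0}(t_p)-Ac_{x_{pk_0}}|\le1,\qquad|(y_\ell(t_p))_{\ell>pk_0}|\le\beta. \tag{15}$$

This holds for $p=0$. Assume it for some $p<P$, and let $y^*$ be $y(t_p)$ with the layers after $pk_0$ set to zero.

Under $F_p$, layer $pk_0$ does not move, so the first link of the phase has the constant value $\alpha c_{x_{pk_0+1}}$. The solution from $y^*$ is then

$$y_{pk_0+j}(t)=s_j(t)\,c_{x_{pk_0+j}},\qquad1\le j\le k_0.$$

The choice of $\rho$ keeps the projections inactive along this solution. At time $T_0$, layer $(p+1)k_0$ equals $Ac_{x_{(p+1)k_0}}$.

The field $F_p$ is $(\mu+\delta)$-Lipschitz, so $|\Psi_p(y(t_p))-\Psi_p(y^*)|\le\beta e^{(\mu+\delta)T_0}=1/2$. With (14), this gives the first part of (15) for $p+1$. The layers in $\mathcal B_p$ contract by the factor $e^{-\eta\delta T_0}$ under $\Psi_p$. With (14) and the choice of $\varepsilon$, this gives the second part.

By (15) with $p=P$, every $\varepsilon$-orbit determines $x_k$, by a rule that does not use the tables.

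*Step 6: counting bits.* A protocol with at most $vT<k$ rounds that outputs an $\varepsilon$-orbit with probability $2/3$ also finds $x_k$ with that probability. For $N\ge6$, Lemma 3 gives

$$b\ge\frac N{2k^2}-k\log N.$$

Here $k\le v'T$ and $N=\lfloor e^{\eta^2m/4}\rfloor$. For $d\ge CT\log T$ with $C$ large, the right-hand side is at least $e^{cd/T}$. This proves (a), with $\varepsilon_0=\varepsilon/G$. ∎

**Proof of the claim in Remark 2.** Let every even-indexed table be the identity, and give its link to both agents with weight one. Assign the odd-indexed tables to the two agents alternately. Then $h^1=h^2$, and Steps 1–5 are unchanged. Lemma 3 now applies to $\lceil k/2\rceil$ private tables, which halves the rate. ∎

**Proof of Theorem 3(b).** Put $\ell=4\sqrt{\varepsilon/\delta}$. Choose $\varepsilon_1$ so that $\varepsilon\le\ell\le1/4$ and $\delta\ell\le1/2$ for all $\varepsilon\le\varepsilon_1$. Let $n=\lfloor T/(4\ell)\rfloor\ge T/(8\ell)$. Take vectors $c_x\in\mathbb R^{d-1}$ as in (12) with $\eta=1/2$, and independent uniform symbols $x_0,\dots,x_{n-1}\in[N]$.

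Let $w\in\mathbb R^{d-1}$, $\theta\in\mathbb R$, $z_0=0$ and $u=0$. Define

$$\varphi(\theta)=\delta\min\big(\theta-j\ell,\,(j+1)\ell-\theta\big)\,c_{x_j}\quad\text{on }[j\ell,(j+1)\ell],\quad0\le j<n,$$

and $\varphi=0$ elsewhere. Put $f^1=(2\varphi(\theta),1/2)$ and $f^2=(0,1/2)$. This instance belongs to $\mathcal C_d$. It is a two-player game because each player's field is constant in that player's own variable.

While $\theta$ crosses $[j\ell,(j+1)\ell]$, which takes time $2\ell$, the exact flow changes $w$ by $\frac12\delta\ell^2c_{x_j}=8\varepsilon c_{x_j}$.

Along an $\varepsilon$-orbit, let $t_j$ be the first time at which $\theta=j\ell$. In time $4\ell\le1$, the coordinate $\theta$ advances by at least $2\ell-\varepsilon\ge\ell$. Hence $t_{j+1}\le t_j+4\ell$, $t_n\le T$, and $|t_{j+1}-t_j-2\ell|\le2\varepsilon$. Since $|\varphi|\le1/4$,

$$|w(t_{j+1})-w(t_j)-8\varepsilon c_{x_j}|\le2\varepsilon.$$

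By (12), the orbit determines all $n$ symbols. By Fano's inequality, the entropy of the agents' messages given the seed is at least $\frac23n\log N-\log2$. Their expected length is at least as large. For $d\ge d_0$, this is at least $cdT\varepsilon^{-1/2}$. ∎
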